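\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumitem}

\spnewtheorem{assumption}[theorem]{Assumption}{\bfseries}{\itshape}
\spnewtheorem{algorithm}[theorem]{Algorithm}{\bfseries}{\itshape}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Convergence Threshold for a\\ Randomized Primal-Dual Algorithm with\\ Markov Sampling on Quadratic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Primal-Dual Algorithm with Markov Sampling}
\institute{}
\maketitle

\begin{abstract}
The Stochastic Primal-Dual Hybrid Gradient method (SPDHG) is known to converge almost surely when its blocks are drawn independently. We determine, up to one boundary case, how far this extends on finite-dimensional convex quadratic problems when the blocks follow an irreducible Markov chain. Let $\Gamma$ be the largest asymptotic variance-to-mean ratio of the number of visits to a block. Suppose that $\Gamma>2$, or that the chain violates an explicit balance condition, which for a uniform stationary distribution is reversibility. Then, however much the usual step size condition is tightened, there is a regularized least-squares problem on which SPDHG diverges exponentially, almost surely, for almost all data and starting points. Conversely, if the chain is balanced and $\Gamma<2$, a tightening that depends only on the chain gives almost sure convergence on every quadratic problem with a saddle point. For example, a simple random walk on a ring of $n$ blocks admits such a guarantee exactly when $n\le8$. The case of balanced chains with $\Gamma=2$ is left open.
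\end{abstract}

\section{Introduction}

Variational methods in imaging and learning lead to problems of the form
\begin{equation}\label{min}
\min_{x\in X}\ \sum_{i=1}^n f_i(A_ix)+g(x),
\end{equation}
with convex functionals $f_i,g$ and linear maps $A_i:X\to Y_i$. All spaces in this paper are finite-dimensional real Hilbert spaces, and $\C$ is identified with $\R^2$. Primal-dual methods look for a saddle point of
\begin{equation}\label{saddle}
\min_{x\in X}\max_{y\in Y}\ \sum_{i=1}^n\big(\ip{A_ix}{y_i}-f_i^*(y_i)\big)+g(x),
\qquad Y=Y_1\times\dots\times Y_n .
\end{equation}

The Stochastic Primal-Dual Hybrid Gradient method (SPDHG) of Chambolle et al.\ \cite{spdhg} is a variant of the method of Chambolle \& Pock \cite{cp} that updates one block $y_i$ per iteration, chosen with probability $p_i$. Alacaoglu et al.\ \cite{afc} and Guti\'errez et al.\ \cite{gde} proved that it converges almost surely to a saddle point, if there is one, whenever the step sizes satisfy $\tau\sigma_i\|A_i\|^2<p_i$. The latter paper applies it to parallel Magnetic Resonance Imaging (MRI), where each block is a receiver coil. Its first model is quadratic: least squares with a squared-norm regularizer.

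These theorems concern independent draws. Many natural rules are instead Markov chains. One may sweep through the blocks, avoid immediate repeats, keep a block in memory for several iterations, or move between neighbors in a network. We ask for which chains the theorem of \cite{gde} survives on quadratic problems, if its step size condition may be tightened to
\begin{equation}\label{step}
\tau\sigma_i\|A_i\|^2\le\kappa\,p_i\quad\text{for every }i,
\end{equation}
where $\kappa>0$ may depend on the chain but not on the problem.

We find two obstructions, and each causes almost sure divergence for every $\kappa$. The first is a circulation in the chain, however slight. The second is an asymptotic variance of the number of visits to some block that exceeds twice the mean. We also prove that there is no other obstruction on quadratic problems, except possibly when the largest such ratio is exactly two.

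Section~\ref{sec:main} states the result, Section~\ref{sec:ske} reduces it to three propositions, and Section~\ref{sec:proofs} proves them. Earlier work is discussed in Section~\ref{sec:rel}, and Section~\ref{sec:ex} applies the criterion to specific sampling rules.

\section{Algorithm}

Let $n\ge2$ and let $(j^k)_{k\ge0}$ be a Markov chain on $\{1,\dots,n\}$ with an irreducible, possibly periodic, transition matrix $P$ and any initial distribution. Let $p$ be its stationary distribution. We write $\theta_i=1/p_i$ and $Ax=(A_1x,\dots,A_nx)$.

\begin{algorithm}[SPDHG with Markov sampling]\label{alg}
Given $\tau,\sigma_i>0$ and $x^0\in X$, put $y^0=\bar y^0=0$ and compute, for $k\ge0$,
\begin{align*}
x^{k+1}&=\prox_{\tau g}(x^k-\tau A^T\bar y^k),\\
y_i^{k+1}&=\begin{cases}\prox_{\sigma_if_i^*}(y_i^k+\sigma_iA_ix^{k+1})&\text{if }i=j^k,\\ y_i^k&\text{otherwise,}\end{cases}\\
\bar y^{k+1}&=y^{k+1}+\theta_{j^k}(y^{k+1}-y^k).
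\end{align*}
\end{algorithm}

For $P=\one p^T$ this is the algorithm studied in \cite{gde}. For general $P$ we use the $n\times n$ matrices
\[
P_0=P-\one p^T,\qquad Z=(I-P_0)^{-1},\qquad Q=\mathrm{diag}(\theta_1,\dots,\theta_n).
\]
The eigenvalues of $P_0$ lie in the closed unit disc and differ from $1$. Hence $I-\rho P_0$ is invertible for every $\rho\in[0,1]$.

\begin{definition}
The \emph{dispersion} of the chain is
\[
\Gamma=\max_i\Gamma_i,\qquad\text{where}\quad\Gamma_i=2Z_{ii}-1-p_i .
\]
The chain is \emph{balanced} if each of the matrices
\[
K_m=(Z+Q)P_0^{\,m}Q,\qquad m=1,\dots,n,
\]
satisfies $a^TK_mb=b^TK_ma$ for all $a,b\in\R^n$ with $\one^Ta=\one^Tb=0$.
\end{definition}

The number $\Gamma_i$ is the limit of the variance divided by the mean of the number of visits to $i$ in $k$ steps \cite{ks}; we only use the formula. Independent sampling has $K_m=0$ and $\Gamma_i=1-p_i$. Every chain with two states is balanced.

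\section{Main Result}\label{sec:main}

The following class of problems includes least-squares terms and linear equality constraints.

\begin{assumption}\label{assu}
The problem is quadratic and solvable:
\begin{enumerate}
\item The functionals $g$ and $f_i^*$ are convex polynomials of degree at most two.
\item Problem (\ref{saddle}) has a saddle point.
\end{enumerate}
\end{assumption}

\begin{theorem}[Markov sampling on quadratic problems]\label{main}
Let $P$ be irreducible and let $(x^k,y^k)$ be generated by Algorithm~\ref{alg}.
\begin{enumerate}[label=\roman*)]
\item Suppose that $P$ is not balanced, or that $\Gamma>2$. For all $\kappa,\tau,\sigma_i>0$ there are operators $A_i$ satisfying (\ref{step}) and numbers $\mu_i,\alpha_l,\lambda>0$ with the following property. For
\begin{equation}\label{ls}
f_i(t)=\mu_i\|t-b_i\|^2,\qquad g(x)=\sum_l\alpha_l|x_l|^2
\end{equation}
and Lebesgue-almost every $(x^0,b)\in X\times Y$,
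\[
\lim_{k\to\infty}\tfrac1k\log\|(x^k,y^k)\|=\lambda\quad\text{almost surely,}
\]
and $(x^k)$ is almost surely unbounded. If $P$ is not balanced, one can take $X=\C^n$ and $Y_i=\C$. If $\Gamma>2$, one can take all $\alpha_l$ equal, in a dimension that depends only on $P$.
\item Suppose that $P$ is balanced and $\Gamma<2$. There is $\kappa>0$, depending only on $P$, such that under Assumption~\ref{assu} and (\ref{step}) the iterates converge almost surely to a saddle point, from every $x^0$. They also converge linearly in mean square, at a rate that depends on the problem and the step sizes.
\end{enumerate}
\end{theorem}

The problem in part i) depends on $P$, $\kappa$ and the step sizes. It is smooth and strongly convex. The constant in part ii) does not depend on the dimension or the conditioning of the problem; we do not optimize it.

Call $P$ \emph{safe} if there is $\kappa>0$ such that Assumption~\ref{assu} and (\ref{step}) always imply almost sure convergence.

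\begin{corollary}\label{uniform}
Let $P$ be irreducible with uniform stationary distribution and $\Gamma\ne2$. Then $P$ is safe if and only if it is reversible and $\Gamma<2$.
\end{corollary}

\begin{proof}
We show that $P$ is balanced exactly when it is symmetric. Here $K_m=n(Z+nI)P_0^m$ has zero row and column sums, so balance means that $K_1,\dots,K_n$ are symmetric. This holds if $P$ is symmetric. Conversely, the eigenvalues of $Z+nI$ have positive real part, so its inverse exists and is a polynomial in $P_0$ of degree less than $n$. Thus $P_0$ is a linear combination of $K_1,\dots,K_n$. \qed
\end{proof}

\section{Sketch of the Proof}\label{sec:ske}

As in (\cite{gde}, Section~5.4), we view the algorithm as a random product of operators $T_j$ that map $(x^{k+1},y^k)$ to $(x^{k+2},y^{k+1})$. On quadratic problems these have a simple normal form.

A \emph{system} is a triple $(B,F,G)$ in which $B=(B_1,\dots,B_n):X\to Y$ is linear, and $F=\mathrm{diag}(F_1,\dots,F_n)$ on $Y$ and $G$ on $X$ are symmetric with spectrum in $[0,1)$. Put $R=I-G$. The \emph{residual} of $w=(x,y)$ is
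\[
z=(r,d),\qquad r=Bx-Fy,\qquad d=-Gx-B^Ty .
\]
Given an index $j$, let $\delta\in Y$ have $j$-th block $r_j$ and all other blocks zero. Define $T_jw=(x^+,y^+)$ by
\begin{equation}\label{T}
y^+=y+\delta,\qquad x^+=x+d-(1+\theta_j)B^T\delta .
\end{equation}

\begin{lemma}\label{normal}
Under Assumption~\ref{assu}, fix a saddle point $(\hat x,\hat y)$ and set
\begin{gather*}
R=(I+\tau\nabla^2g)^{-1},\qquad S_i=(I+\sigma_i\nabla^2f_i^*)^{-1},\\
G=I-R,\qquad F_i=I-S_i,\qquad B_i=(\sigma_iS_i)^{1/2}A_i(\tau R)^{1/2}.
\end{gather*}
Let $w(k)$ have the components $(\tau R)^{-1/2}(x^{k+1}-\hat x)$ and $(\sigma_iS_i)^{-1/2}(y_i^k-\hat y_i)$. Then $w(k+1)=T_{j^k}w(k)$. In these coordinates the saddle points are the points with $z=0$.
\end{lemma}

\begin{proof}
Saddle points are the solutions of $\hat x=\prox_{\tau g}(\hat x-\tau A^T\hat y)$ and $\hat y_i=\prox_{\sigma_if_i^*}(\hat y_i+\sigma_iA_i\hat x)$. The proximity operators are affine, with linear parts $R$ and $S_i$. Subtracting these equations from the iteration and rescaling gives $y_j^+=S_jy_j+B_jx$ and $x^+=Rx-B^T(y+(1+\theta_j)\delta)$, which is (\ref{T}). The same substitution turns the saddle point equations into $d=0$ and $r=0$. \qed
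\end{proof}

The expected change in one step of a function $V(j,w)$, scalar or vector valued, is
\[
\cL V(j,w)=\sum_{j'}P_{jj'}V(j',T_jw)-V(j,w).
\]
For $\rho\in[0,1]$ put
\[
K(\rho)=(Z+Q)(I-\rho P_0)^{-1}P_0Q .
\]
For $\rho<1$ this equals $\sum_{m\ge1}\rho^{m-1}(Z+Q)P_0^mQ$. By the Cayley--Hamilton theorem and continuity, $P$ is balanced exactly when $K(\rho)$ is symmetric on zero-sum vectors for all $\rho\in[0,1]$, or equivalently for all $\rho\in(0,1)$. We write $K_{ij}(R)$ for the scalar function $K_{ij}$ applied to the symmetric operator $R$.

The balance condition enters through the following exact identity.

\begin{lemma}\label{ident}
For any system, let $W:Y\to Y$ have the blocks
\[
W_{ij}=1_{\{i=j\}}\,\theta_i\big(I+(Z_{ii}-1)F_i\big)+B_iK_{ji}(R)B_j^T .
\]
There is a $Y$-valued function $\xi(j,w)$, linear in the residual $z$, such that
\begin{equation}\label{key}
\cL(Wy+\xi)=r .
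\end{equation}
It satisfies $\|\xi_i-(\theta_iZ_{ji}-1)r_i\|\le C\|B\|\|d\|$, where $C$ depends only on $P$.
\end{lemma}

For independent sampling $W=\mathrm{diag}(\theta_iI)$, which is the dual weighting used in \cite{spdhg,afc,gde}. For a balanced chain, $W$ is symmetric up to a harmless term and can take over that role.

\begin{proposition}\label{conv}
Let $P$ be balanced with $\Gamma<2$. There are $\eps_0,c,C>0$, depending only on $P$, such that every system with $\|B\|\le\eps_0$ has a function $V$ with
\[
0\le V(j,w)\le C\|w\|^2,\qquad \cL V\le-c\|z\|^2 .
\]
\end{proposition}

For the counterexamples, start the chain from $p$ and let $M_k=T_{j^{k-1}}\cdots T_{j^0}$. The \emph{Lyapunov exponent} of the system is $\lambda=\lim_kk^{-1}\E\log\|M_k\|$; the limit exists by subadditivity. In the first construction, the asymmetry of $W$ gives a slowly oscillating mode a non-real frequency.

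\begin{proposition}\label{unbal}
Let $P$ be not balanced. There is $\rho\in(0,1)$ and there are systems with $\|B\|$ arbitrarily small and $\lambda>0$, in which $X=\C^n$, $Y_i=\C$, $F=\nu I$ with $0<\nu\le\frac12$, and $G$ is diagonal with entries in $(0,1-\rho]$.
\end{proposition}

In the second construction, the sampling noise feeds energy into oscillations faster than the extrapolation removes it. To turn growth in the mean into almost sure growth, we let many modes with different frequencies share their energy.

\begin{proposition}\label{disp}
Let $\Gamma>2$. There is $N$ and there are systems with $\|B\|$ arbitrarily small and $\lambda>0$, in which $X=\R^N$, $F=\nu I$ and $G=\nu I$ with $0<\nu\le\frac12$.
\end{proposition}

\begin{proof}[of Theorem~\ref{main}]
i) Take a system from Proposition~\ref{unbal} or~\ref{disp}. By Lemma~\ref{normal} it is, for every $b$, the normal form of problem (\ref{ls}) with
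\[
A_i=\frac{B_iR^{-1/2}}{\sqrt{\tau\sigma_i(1-\nu)}},\qquad
\mu_i=\frac{\sigma_i(1-\nu)}{2\nu},\qquad
g(x)=\frac{\ip{x}{GR^{-1}x}}{2\tau}.
\]
We have $\tau\sigma_i\|A_i\|^2\le2\|R^{-1}\|\|B\|^2$, where $\|R^{-1}\|$ is at most $1/\rho$ or $2$, respectively. So (\ref{step}) holds once $\|B\|$ is small.

The Furstenberg--Kesten theorem \cite{fk} states that $k^{-1}\log\|M_k\|\to\lambda$ almost surely for a stationary ergodic sequence of bounded matrices. Since all $p_i>0$, this holds for every initial distribution. Fix such a realization and let $e_k$ be a leading unit right singular vector of $M_k$, so that $\|M_kw\|\ge\|M_k\||\ip{e_k}{w}|$. In any fixed ball, the set where $|\ip{e_k}{w}|\le k^{-2}$ has volume $O(k^{-2})$. By the Borel--Cantelli lemma, $k^{-1}\log\|M_kw\|\to\lambda$ for almost every $w$. By Fubini's theorem, for almost every $w$ this holds almost surely.

The map $(x^0,b)\mapsto w(0)$ is linear. If $w(0)=0$, then $\hat y=0$, so the optimality conditions give $\hat x=0$ and $b=0$, and then $Rx^0=x^1=0$. Hence the map is bijective and preserves null sets. The dual update is an invertible affine map from $(x^{k+1},y^k)$ to $(x^{k+1},y^{k+1})$, taken from a finite family, so both sequences have the growth rate $\lambda$. Finally, $\prox_{\sigma_if_i^*}$ is a strict contraction, so $(y^k)$ would be bounded if $(x^k)$ were.

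ii) Take $\kappa=\eps_0^2$. Then $\|B\|^2\le\sum_i\tau\sigma_i\|A_i\|^2\le\eps_0^2$. Let $\mathcal N$ be the subspace where $z=0$. Every $T_j$ fixes it pointwise, so subtracting a point of $\mathcal N$ from $w(0)$ does not change the residuals $z(k)$. Proposition~\ref{conv} therefore gives, for each initial index,
\[
\sum_{k\ge0}\E\|z(k)\|^2\le\frac Cc\,\mathrm{dist}(w(0),\mathcal N)^2\le C'\|z(0)\|^2,
\]
where $C'>1$ depends on the system. By the Markov property, the tails $t_k=\sum_{l\ge k}\E\|z(l)\|^2$ satisfy $t_k\le C'(t_k-t_{k+1})$, so they decay geometrically. Since $\|w(k+1)-w(k)\|=O(\|z(k)\|)$, the sequence $w(k)$ converges almost surely and linearly in mean square. Its limit lies in $\mathcal N$. \qed
\end{proof}

\section{Proofs of Convergence and Divergence}\label{sec:proofs}

Write $\E_p$ for the mean over $j\sim p$. We use the following functions of $j$, all of mean zero:
\[
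\chi_i(j)=\theta_i1_{\{j=i\}}-1,\qquad \varphi_i(j)=\theta_iZ_{ji}-1,\qquad \bar\varphi_i=P\varphi_i .
\]
The identity $(P-I)Z=\one p^T-I$ gives
\begin{equation}\label{poisson}
\bar\varphi_i=\varphi_i-\chi_i,\qquad \bar\varphi_i(i)=\theta_i(Z_{ii}-1).
\end{equation}
Let $\Sigma$ be the covariance matrix of the variables $\varphi_i(j^1)-\bar\varphi_i(j^0)$ for the stationary chain. It is positive semidefinite, and
\begin{equation}\label{cov}
\Sigma_{ii'}=\E_p(\varphi_i\varphi_{i'}-\bar\varphi_i\bar\varphi_{i'})
=\E_p(\chi_i\chi_{i'}+\bar\varphi_i\chi_{i'}+\chi_i\bar\varphi_{i'}).
\end{equation}
In particular $\Sigma_{ii}=\varphi_i(i)+\bar\varphi_i(i)=\theta_i\Gamma_i$. Thus $\Gamma_i\ge0$ and $Z_{ii}\ge\frac12$.

With $\Delta=x^+-x=d-(1+\theta_j)B^T\delta$, the residual evolves by
\begin{equation}\label{res}
r^+=r-F\delta+B\Delta,\qquad d^+=R\Delta+\theta_jB^T\delta .
\end{equation}
Notation introduced within a subsection below is local to it.

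\subsection{Proof of Lemma~\ref{ident}}

Let $\psi_i(\cdot,\rho)=(I-\rho P_0)^{-1}\bar\varphi_i$ and $\bar\psi_i=P\psi_i$. As $\psi_i$ has mean zero, $\bar\psi_i=P_0\psi_i$ and $\psi_i=\bar\varphi_i+\rho\bar\psi_i$. Define
\[
\xi_i(j,w)=\varphi_i(j)r_i+B_i\psi_i(j,R)d .
\]
The stated bound holds because $\psi_i(j,\cdot)$ is bounded on $[0,1]$. By (\ref{res}),
\begin{align*}
\xi_i+\cL\xi_i
&=\bar\varphi_i(j)(r_i-F_i\delta_i+B_i\Delta)+B_i\bar\psi_i(j,R)(R\Delta+\theta_jB^T\delta)\\
&=\bar\varphi_i(j)(r_i-F_i\delta_i)+B_i\psi_i(j,R)d\\
&\qquad-B_i\big[(1+\theta_j)\psi_i(j,R)-\theta_j\bar\psi_i(j,R)\big]B^T\delta .
\end{align*}
The vector $\bar\varphi_i$ is the $i$-th column of $ZP_0Q$. So the scalar function in brackets is the $(j,i)$ entry of
\[
\big(I+Q(I-P_0)\big)(I-\rho P_0)^{-1}ZP_0Q=K(\rho).
\]
Also $\chi_i(j)r_i=\theta_i\delta_i-r_i$, and $\delta_i=0$ unless $i=j$. With (\ref{poisson}) we obtain $\cL\xi=r-W\delta$. Since $\cL y=\delta$, this is (\ref{key}). \qed

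\begin{remark}\label{alg-rem}
This calculation is purely algebraic. It remains valid over $\C$ when $F$ is a complex multiple of the identity and $B^T$ is replaced throughout by an arbitrary linear map $B^\dagger:Y\to X$.
\end{remark}

\subsection{Proof of Proposition~\ref{conv}}

Let $\eps=\|B\|\le1$. All constants in this subsection depend only on $P$.

Put $a_j=K_{j1}-K_{1j}$. Testing the balance condition with $e_i-e_1$ and $e_j-e_1$ shows that $K_{ji}-a_j=K_{ij}-a_i$ on $[0,1]$. Therefore the blocks
\[
\widetilde W_{ij}=W_{ij}-B_ia_j(R)B_j^T
\]
define a symmetric operator. Since $Z_{ii}\ge\frac12$, we have $\widetilde W\succeq(\frac12-C\eps^2)I$.

Define
\[
D=\ip{x}{Gx}+\ip{y}{Fy},\qquad H=\ip{\delta}{F\delta}+\ip{d}{Gd},\qquad \mathcal E=H+\eps\|z\|^2,
\]
and write $\simeq$ for equality up to $O(\mathcal E+\sqrt{D\mathcal E})$. By the Cauchy--Schwarz inequality, $\ip{Fy}{\delta}$, $\ip{Gx}{d}$ and $\eps\|Gx\|\|z\|$ are all $\simeq0$. Using $Bx=r+Fy$ and $B^Ty=-d-Gx$, we get
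\begin{gather*}
\ip{Bx}{\delta}\simeq\|\delta\|^2,\qquad \ip{B^Ty}{\Delta}\simeq-\|d\|^2,\\
\ip{y}{(W-\widetilde W)\delta}=\ip{B^Ty}{a_j(R)B^T\delta}\simeq0 .
\end{gather*}

Consider the four functions
\begin{align*}
V_1&=\ip{y}{\widetilde Wy}+2\ip{y}{\xi},& V_2&=\|x\|^2,\\
V_3&=\ip{y}{Bx},& V_4&=\textstyle\sum_i\varphi_i(j)\|r_i\|^2 .
\end{align*}
The symmetry of $\widetilde W$ and the identity $\cL\xi=r-W\delta$ give
\[
\cL V_1=2\ip{y}{r}-2\ip{y}{(W-\widetilde W)\delta}+\ip{\delta}{(\widetilde W-2W)\delta}+2\ip{\delta}{\xi+r}.
\]
The third term is $\simeq-\theta_j\|\delta\|^2$ and the fourth is $\simeq2\theta_jZ_{jj}\|\delta\|^2$. Together with (\ref{T}), (\ref{poisson}) and (\ref{res}), this yields
\begin{align*}
\cL V_1&\simeq2\ip{y}{r}+(\theta_j\Gamma_j+1)\|\delta\|^2,\\
\cL V_2&\simeq2\ip{x}{d}-2(1+\theta_j)\|\delta\|^2+\|d\|^2,\\
\cL V_3&\simeq\|\delta\|^2-\|d\|^2,\\
\cL V_4&\simeq\|r\|^2-\theta_j\|\delta\|^2 .
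\end{align*}
Moreover, (\ref{res}) gives $z^+=(r-F\delta,Rd)+O(\eps\|z\|)$. As $F^2\preceq F$ and $R^2\preceq R$,
\[
\cL\|z\|^2\le-H+C\eps\|z\|^2 .
\]

Let $\eta=1-\Gamma/2\in(0,1]$ and, for $\beta\ge1$,
\[
V=V_1+V_2+(1+\eta)V_3-\eta V_4+\beta\|z\|^2 .
\]
In $\cL V$ the coefficient of $\|\delta\|^2$ is $\theta_j(\Gamma_j-2+\eta)+\eta\le\eta(1-\theta_j)\le0$. Since $\ip{y}{r}+\ip{x}{d}=-D$ and $C\sqrt{D\mathcal E}\le D+C^2\mathcal E$, we obtain
\[
\cL V\le-D-\eta\|z\|^2-(\beta-C)H+C\beta\eps\|z\|^2 .
\]
We also have $V\le C\beta\|w\|^2$ and
\[
V\ge\|x\|^2+\tfrac12\|y\|^2-C\eps\|w\|^2-C\|y\|\|z\|+(\beta-C)\|z\|^2 .
\]
Choose $\beta$ large and then $\eps_0$ small. Then $V\ge0$ and $\cL V\le-\frac\eta2\|z\|^2$. \qed

\subsection{Proof of Proposition~\ref{unbal}}

We build a family of systems that depends holomorphically on a parameter $\zeta$. We bound its Lyapunov exponent from above, and the maximum principle turns this into a lower bound at a real value of $\zeta$.

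\paragraph{Step 1: the family.}
There are $\rho\in(0,1)$ and real zero-sum vectors $a,b$ with $a^TK(\rho)b\ne b^TK(\rho)a$. After scaling $a$ down, the Hermitian matrix
\[
H=I-\tfrac1n\one\one^T+\mathrm i\,(ab^T-ba^T)
\]
is positive semidefinite with kernel $\C\one$. Write $H=LL^*$ with $L\in\C^{n\times(n-1)}$. Then $L$ is injective and $\ker L^*=\C\one$. Denote its rows by $L_i$.

Split $x=(v,s)\in\C^{n-1}\times\C$. For small $\eps,\omega>0$ and $\zeta\in\C$, put
\begin{align*}
B(v,s)&=\eps Lv+\omega\zeta s\one,& B^\dagger y&=(\eps L^*y,\ \omega\zeta\one^Ty),\\
G(v,s)&=((1-\rho)v,\ \omega s),& F&=\omega^2\zeta^2I .
\end{align*}
Define $T_j$ by (\ref{T}), with $B^\dagger$ in place of $B^T$ there and in $d$, and let $\lambda_\omega(\zeta)$ be the Lyapunov exponent. For real $\zeta$ with $\omega|\zeta|<1$, the map $B^\dagger$ is the adjoint of $B$ and we have a system as in Section~\ref{sec:ske}.

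\paragraph{Step 2: the fast variables.}
Let $q=\eps L^*y$, $t=(1-\rho)v+q$ and $e^2=\|v\|^2+\|q\|^2$. For $\omega=0$,
\[
q^+=q+\eps^2L_j^*L_jv,\qquad t^+=\rho t+O(\eps^2e),\qquad v=\frac{t-q}{1-\rho}.
\]
Set
\[
U=\|t\|^2+\|q\|^2-\frac{2\eps^2}{1-\rho}\sum_ip_i\varphi_i(j)|L_iq|^2 .
\]
By (\ref{poisson}), still for $\omega=0$,
\[
\cL U=-(1-\rho^2)\|t\|^2-\frac{2\eps^2}{1-\rho}\sum_ip_i|L_iq|^2+O(\eps^2\|t\|e+\eps^4e^2).
\]
Since $L$ is injective, for every small $\eps$ the function $U$ is comparable to $e^2$ and $\cL U\le-2ce^2$ with $c=c(\eps)>0$. Fix such an $\eps$, as small as desired. From now on constants may depend on $\eps$. They are uniform for small $\omega$ and for $\zeta$ in the compact set chosen in Step~3.

A positive $\omega$ changes $(v^+,q^+)$ by $O(\omega\|w\|)$. Hence
\begin{equation}\label{fast}
\cL U\le-ce^2+C\omega^2\|w\|^2 .
\end{equation}

\paragraph{Step 3: the slow variables.}
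Let $W$ and $\xi$ be given by Lemma~\ref{ident} and Remark~\ref{alg-rem}. Then $\one^TW\one=N+O(\omega^2)$, where
\[
N=\sum_i\theta_i+\eps^2\,\mathrm{tr}(K(\rho)H),\qquad
\mathrm{Im}\,N=\eps^2\big(b^TK(\rho)a-a^TK(\rho)b\big)\ne0 .
\]
Put $u=\one^T(Wy+\xi)/N$ and $\ell=(s,u)$, and abbreviate $e'=e+\omega\|w\|$. We have $z=O(e')$ and $y=\frac1n(\one^Ty)\one+O(e)$. It follows that $u=\frac1n\one^Ty+O(e')$, that $\ell$ changes by $O(e')$ in one step, and that $\|\ell\|^2+e^2$ is comparable to $\|w\|^2$.

From (\ref{T}), (\ref{key}) and $\one^TL=0$ we get
\[
\cL s=-\omega s-\omega\zeta\,\one^T\big(y+(1+\theta_j)\delta\big),\qquad
\cL u=\frac{n\omega\zeta s-\omega^2\zeta^2\one^Ty}{N}.
\]
Therefore
\[
\cL\ell=\omega\mathcal A(\zeta)\ell+O(\omega e'),\qquad
\mathcal A(\zeta)=\begin{pmatrix}-1&-n\zeta\\ n\zeta/N&0\end{pmatrix}.
\]
Consider the open set of $\zeta$ for which $\frac14-n^2\zeta^2/N\notin(-\infty,0]$. It contains $\R$, because $N$ is not real. On this set $\mathcal A(\zeta)$ has distinct eigenvalues, and their largest real part is the harmonic function
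\[
h(\zeta)=-\tfrac12+\mathrm{Re}\sqrt{\tfrac14-n^2\zeta^2/N},
\]
with the principal square root. We have $h(0)=0$. Again because $N$ is not real, $h(\zeta)\to\infty$ as $\zeta\to+\infty$ along $\R$. Choose $\zeta_0>0$ with $h\ge1$ on $J=[\zeta_0,\zeta_0+1]$. Choose a closed rectangle $\mathcal R$ in the open set whose interior contains $[0,\zeta_0+1]$.

For $\zeta\in\mathcal R$, let $\|\cdot\|_\zeta$ be the Hermitian norm on $\C^2$ in which two unit eigenvectors of $\mathcal A(\zeta)$, one for each eigenvalue, are orthonormal. These norms are uniformly equivalent to the standard one, and
\[
\cL\|\ell\|_\zeta^2\le2\omega h(\zeta)\|\ell\|_\zeta^2+C(e^2+\omega^2\|w\|^2).
\]
Let $V=\|\ell\|_\zeta^2+C_1U$ with $C_1$ large. Then $V$ is comparable to $\|w\|^2$, and (\ref{fast}) gives $\cL V\le(2\omega h(\zeta)+C\omega^2)V$ for small $\omega$. Iterating, summing over a basis of initial vectors and using Jensen's inequality, we conclude that
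\begin{equation}\label{upper}
\lambda_\omega(\zeta)\le\omega h(\zeta)+C\omega^2\qquad\text{for all }\zeta\in\mathcal R .
\end{equation}

\paragraph{Step 4: the lower bound.}
For $\zeta=0$ every $T_j$ fixes $(x,y)=(0,\one)$, so $\lambda_\omega(0)\ge0$.

We use standard facts of potential theory \cite{ransford}. The logarithm of the norm of a holomorphic matrix function is subharmonic. So is a decreasing limit of subharmonic functions, unless it is identically $-\infty$. Each $M_k$ is polynomial in $\zeta$, and $k^{-1}\E\log\|M_k\|$ decreases to $\lambda_\omega$ along powers of two. Hence $\lambda_\omega$ is subharmonic.

The Dirichlet problem is solvable on a bounded plane domain whose boundary consists of finitely many continua, none a single point. So there is a continuous function $\varpi$ on $\mathcal R$ that equals $1$ on $J$, equals $0$ on $\partial\mathcal R$, and is harmonic elsewhere. It does not depend on $\omega$, and $\varpi(0)>0$.

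Suppose that $\lambda_\omega\le0$ on $J$. The function $\lambda_\omega/\omega-h+\varpi$ is upper semicontinuous on $\mathcal R$ and subharmonic off $J\cup\partial\mathcal R$. It is at most $0$ on $J$, and at most $C\omega$ on $\partial\mathcal R$ by (\ref{upper}). The maximum principle, applied at $\zeta=0$, gives $\varpi(0)\le C\omega$. This is false for small $\omega$.

Thus for every small $\omega$ there is $\zeta\in J$ with $\lambda_\omega(\zeta)>0$. This system has $\nu=\omega^2\zeta^2>0$ and $\|B\|\le\eps\|L\|+O(\omega)$, as required. \qed

\subsection{Proof of Proposition~\ref{disp}}

We construct $N$ oscillators, compute the averaged evolution of their energies, and find a function close to $\log\|w\|^2$ that has positive drift everywhere.

\paragraph{Step 1: the oscillators.}
Number the blocks so that $\Gamma_1>2$. Since $\sum_ip_i\varphi_i=0$, we have $\Sigma p=0$. If $\Sigma(e_1-e_i)$ vanished for all $i$, then $\Sigma e_1=\Sigma p=0$, contrary to $\Sigma_{11}>0$. We may therefore assume that
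\[
\varsigma=\Sigma_{11}-2\Sigma_{12}+\Sigma_{22}>0 .
\]
Let $a_i=\theta_i(\Gamma_i/2-1)$, $a=a_1/2>0$ and $C_0=\max_i\Sigma_{ii}$. Fix an integer $m\ge1$ such that $(1-s)a_1+sa_2\ge a$ for $0\le s\le1/m$.

Let $M\ge4$ be a power of two, to be chosen later, and let $\mathcal H$ be the symmetric Sylvester--Hadamard matrix of order $M$. Put $N=mM$ and define orthogonal projections on $\R^N$ by
\[
\Pi_2=\tfrac12(I+M^{-1/2}\mathcal H)\otimes\tfrac1m\one\one^T,\qquad \Pi_1=I-\Pi_2,\qquad \Pi_i=0\ \ (i\ge3).
\]
Their entries satisfy
\begin{equation}\label{entries}
(\Pi_2)_{ll}\le\frac1m,\qquad (\Pi_2)_{ll'}^2\ge\frac1{4mN}\quad\text{for all }l,l'.
\end{equation}
Let $\Omega$ be a positive diagonal matrix. Take $Y_i=\mathrm{range}\,\Pi_i$ for $i=1,2$, and
\[
B_i=\eps\,\theta_i^{1/2}\Pi_i\Omega,\qquad F=\eps^3I,\qquad G=\eps^3I .
\]
For $i\ge3$ take $Y_i=\R$ and $B_i=0$. We work on the invariant subspace where these blocks of $y$ vanish.

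Use the coordinates $w=(x,u)\in\R^{2N}$, where $u=\theta_1^{1/2}y_1+\theta_2^{1/2}y_2$. Then (\ref{T}) becomes
\begin{equation}\label{expand}
w^+=w+\eps\Big(Jw+\sum_i\chi_i(j)h_i\Big)-\eps^2\theta_j(1+\theta_j)(\Omega\Pi_j\Omega x,\,0)+O(\eps^3\|w\|),
\end{equation}
with $Jw=(-\Omega u,\Omega x)$ and $h_i=(0,\Pi_i\Omega x)$. The flow $e^{tJ}$ rotates each plane $(x_l,u_l)$ and preserves the energies $E_l=x_l^2+u_l^2$.

Let $\phi$ be a smooth function on $[0,\infty)^N\setminus\{0\}$ with $\phi(sE)=\phi(E)+\log s$ for $s>0$. Put $\Phi(w)=\phi(E)$, $\Theta=\sum_i\theta_i\Pi_i$ and
\[
\Xi(w)=-\Phi'[(\Omega(I+\Theta)\Omega x,0)]-\tfrac12\Phi'[J^2w]+\tfrac12\sum_{i,i'}\Sigma_{ii'}\Phi''[h_i,h_{i'}].
\]
This function is homogeneous of degree zero. Let $\bar\Xi$ be its average over independent uniform rotations of the $N$ planes.

\paragraph{Step 2: averaging.}
We claim that if the diagonal entries of $\Omega$ are rationally independent and $\bar\Xi\ge3c>0$ everywhere, then $\lambda>0$ for all small $\eps$.

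By the Kronecker--Weyl theorem, time averages of a continuous function along a linear flow with rationally independent frequencies converge uniformly to its average over the torus. By compactness of the unit sphere, we can therefore fix $T$ such that $\frac1T\int_0^T\Xi(e^{tJ}w)\,dt\ge2c$ for all $w\ne0$. Define
\[
\Psi(w)=\int_0^T\Big(1-\frac tT\Big)\Xi(e^{tJ}w)\,dt,\qquad
\Phi_1(j,w)=\sum_i\varphi_i(j)\Phi'[h_i].
\]
Integration by parts gives $\Xi+\Psi'[Jw]\ge2c$.

Expand $\cL(\Phi+\eps\Phi_1+\eps\Psi)$ using (\ref{expand}). By homogeneity the remainders are uniform in $w\ne0$. The terms of order $\eps$ cancel, by (\ref{poisson}) and $\Phi'[Jw]=0$. So the result is $\eps^2\Upsilon(j,w)+O(\eps^3)$, with $\Upsilon$ smooth and homogeneous of degree zero. The functions $\chi_i$ and $\bar\varphi_i$ have mean zero, and the derivative of $h_i$ in the direction $h_{i'}$ vanishes. Hence
\begin{align*}
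\E_p\Upsilon={}&-\Phi'[(\Omega(I+\Theta)\Omega x,0)]+\tfrac12\Phi''[Jw,Jw]+\Psi'[Jw]\\
&+\sum_{i,i'}\E_p\big(\tfrac12\chi_i\chi_{i'}+\bar\varphi_i\chi_{i'}\big)\Phi''[h_i,h_{i'}].
\end{align*}
Differentiating $\Phi'[Jw]=0$ along $Jw$ gives $\Phi''[Jw,Jw]=-\Phi'[J^2w]$. With (\ref{cov}) we find $\E_p\Upsilon=\Xi+\Psi'[Jw]\ge2c$. Now set
\[
V(j,w)=\Phi+\eps\Phi_1+\eps\Psi+\eps^2\sum_{j'}Z_{jj'}\Upsilon(j',w).
\]
Since $(P-I)Z=\one p^T-I$, we have $\cL V=\eps^2\E_p\Upsilon+O(\eps^3)\ge c\eps^2$ for small $\eps$. For such $\eps$ the $T_j$ are invertible, and $V-\log\|w\|^2$ is bounded. Thus $\E\log\|M_kw\|^2\ge c\eps^2k-O(1)$ for fixed $w\ne0$, which proves the claim.

On the unit sphere, $\bar\Xi$ depends continuously on $\Omega$ and $w$. Rationally independent entries can be chosen arbitrarily close to $1$. It is therefore enough to find $M$ and $\phi$ such that $\bar\Xi\ge a/4$ when $\Omega=I$.

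\paragraph{Step 3: the averaged operator.}
Let $\Omega=I$ and define the symmetric matrix
\[
\Lambda_{ll'}=\sum_{i,i'}\Sigma_{ii'}(\Pi_i)_{ll'}(\Pi_{i'})_{ll'}\ge0 .
\]
Its $l$-th row sum is $\sum_i\Sigma_{ii}(\Pi_i)_{ll}\le C_0$. By (\ref{entries}),
\begin{equation}\label{mix}
\Lambda_{ll'}=\varsigma(\Pi_2)_{ll'}^2\ge\frac{\varsigma}{4mN}\qquad(l\ne l').
\end{equation}
Denote partial derivatives of $\phi$ by subscripts. Then
\begin{align*}
\Phi'[(v,v')]&=2\sum_l\phi_l\,(x_lv_l+u_lv'_l),\\
\Phi''[(0,v),(0,v')]&=2\sum_l\phi_l\,v_lv'_l+4\sum_{l,l'}\phi_{ll'}\,u_lu_{l'}v_lv'_{l'} .
\end{align*}
A monomial that is odd in some $x_l$ or $u_l$ has average zero. The averages of $x_l^2$, $u_l^2x_l^2$ and $u_l^2x_{l'}^2$ with $l\ne l'$ are $E_l/2$, $E_l^2/8$ and $E_lE_{l'}/4$. This gives
\begin{equation}\label{avg}
\bar\Xi=\sum_l\phi_l\Big(c_lE_l+\frac12\sum_{l'}\Lambda_{ll'}(E_{l'}-E_l)\Big)+\frac12\sum_lD_l\,\phi_{ll},
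\end{equation}
where
\[
c_l=\sum_ia_i(\Pi_i)_{ll}\ge a,\qquad D_l=E_l(\Lambda E)_l-\tfrac12\Lambda_{ll}E_l^2\in[0,E_l(\Lambda E)_l].
\]

\paragraph{Step 4: the choice of $\phi$.}
Let $\beta=a/(4C_0)\le1/16$ and $q=1-\beta$. Choose $\eta>0$ with $N\eta^q\le\beta$, and put
\[
t_l=E_l+\eta\sum_{l'}E_{l'},\qquad S=\sum_lt_l^q,\qquad \pi_l=\frac{t_l^q}{S},\qquad \phi(E)=\frac1q\log S .
\]
By homogeneity we may evaluate $\bar\Xi$ at a point with $\sum_lE_l=1$. There $t_l\ge\eta$ and $S\ge1$. Let $\pi_*=\max_l\pi_l$ and
\[
\mathcal D=\sum_{l,l'}\frac{\pi_l}{t_l}\Lambda_{ll'}(t_{l'}-t_l)
=\frac1{2S}\sum_{l,l'}\Lambda_{ll'}(t_l^{q-1}-t_{l'}^{q-1})(t_{l'}-t_l).
\]
Every term of the last sum is nonnegative. By (\ref{mix}) and Jensen's inequality,
\begin{equation}\label{dirichlet}
\mathcal D\ge\frac{\varsigma}{4m}\Big(\frac1N\sum_l\pi_l^{1-1/q}\sum_l\pi_l^{1/q}-1\Big)
\ge\frac{\varsigma}{4m}\big(N^{1/q-1}\pi_*^{1/q}-1\big).
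\end{equation}

We have $\phi_l=\pi_l/t_l+\eta\sum_{l'}\pi_{l'}/t_{l'}>0$ and $\sum_l\phi_lE_l=1$. Since $\Lambda$ is symmetric and $E_{l'}-E_l=t_{l'}-t_l$, the first sum in (\ref{avg}) is at least $a+\mathcal D/2$.

As a function of $t$, the negative Hessian of $q^{-1}\log S$ is the positive semidefinite form
\[
v\mapsto(1-q)\sum_l\pi_l\frac{v_l^2}{t_l^2}+q\Big(\sum_l\pi_l\frac{v_l}{t_l}\Big)^2 .
\]
Its value at $\eta\one$ is at most $\eta^2\sum_l\pi_l/t_l^2\le N\eta^q\le\beta$. Evaluating it at $e_l+\eta\one$ therefore gives
\[
-\phi_{ll}\le2(\beta\pi_l+\pi_l^2)/t_l^2+2\beta .
\]
Next, $D_l\le t_l(\Lambda t)_l$ and $\sum_lD_l\le C_0$. Furthermore,
\[
\sum_l\pi_l\frac{(\Lambda t)_l}{t_l}\le\mathcal D+C_0,\qquad
\sum_l\pi_l^2\frac{(\Lambda t)_l}{t_l}=\frac1{S^2}\sum_{l,l'}\Lambda_{ll'}t_l^{2q-1}t_{l'}\le C_0\pi_* .
\]
The last step uses Young's inequality $t_l^{2q-1}t_{l'}\le\frac{2q-1}{2q}t_l^{2q}+\frac1{2q}t_{l'}^{2q}$ and $\sum_l\pi_l^2\le\pi_*$. Inserting these bounds into (\ref{avg}),
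\[
\bar\Xi\ge a+\frac{\mathcal D}2-\beta(\mathcal D+C_0)-C_0\pi_*-\beta C_0\ge\frac a2+\frac{\mathcal D}4-C_0\pi_* .
\]
If $\pi_*\le\beta$, this is at least $a/4$. The numbers $m,\varsigma,\beta,q$ do not depend on $M$. By (\ref{dirichlet}) we can therefore choose $M$ so large that $\pi_*>\beta$ implies $\mathcal D\ge4C_0$, and hence $\bar\Xi\ge a/2$. So $\bar\Xi\ge a/4$ everywhere, and Step~2 completes the proof. \qed

\begin{remark}
With a single oscillator, $\Pi_1=1$ and $\phi=\log$, formula (\ref{avg}) gives $\bar\Xi=\theta_1(\Gamma_1/4-1)$. So a one-dimensional counterexample exists when $\Gamma>4$. The exchange of energy between many modes is what lowers this value to $2$.
\end{remark}

\section{Relation to Other Work}\label{sec:rel}

\subsection{Alacaoglu et al.\ (2019) and Guti\'errez et al.\ (2020)}
The almost sure convergence theorems in \cite{afc,gde} cover general convex functionals and independent sampling, and \cite{afc} also studies linear convergence under metric subregularity. Later work treats independent random subsets of blocks \cite{gde2}, adaptive step sizes \cite{adaptive}, and random updates of both variables \cite{xiaoliu}. We know of no earlier convergence criterion for SPDHG on quadratic problems with Markov sampling. The operators $T_j$ come from \cite{gde}, and the function $V$ in Proposition~\ref{conv} is modeled on the Lyapunov function of \cite{spdhg}. For the deterministic method, Banert et al.\ \cite{banert} use a bilinear example to show that a step size bound is tight. That example needs large steps, whereas ours satisfy (\ref{step}) with arbitrarily small $\kappa$.

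\subsection{Chen et al.\ (2016) and Chow et al.\ (2017)}
Chen et al.\ \cite{chen} showed that the cyclic three-block extension of ADMM can diverge on a linear problem. This is the closest precedent for Proposition~\ref{unbal}. For a cyclic order it suffices to find an unstable eigenvalue of one matrix. Proposition~\ref{unbal} concerns random products, and it applies to chains arbitrarily close to independent sampling. Chow et al.\ \cite{chow} prove convergence of cyclic coordinate updates for nonexpansive operators, including primal-dual ones. Their step sizes either decrease to zero or depend on a quasi-strong monotonicity constant.

\subsection{Srikant \& Ying (2019) and Sun et al.\ (2020)}
Sun et al.\ \cite{sun} analyze block coordinate descent along a Markov chain for smooth minimization. Linear iterations with Markov noise and a constant step size are studied in \cite{srikant,huo}, under a step size restriction that depends on the stability margin of the mean matrix. Under Assumption~\ref{assu} this margin can be arbitrarily small or zero. Theorem~\ref{main} identifies, outside the boundary case, the chains for which SPDHG needs no restriction of this kind.

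\subsection{Herman (1983), Arnold et al.\ (1986) and Bouchaud \& M\'ezard (2000)}
Several techniques in the proofs are borrowed. Bounding a Lyapunov exponent from below through subharmonicity goes back to Herman \cite{herman}. Correcting a test function by solutions of a Poisson equation is a standard averaging method \cite{kushner}. The growth of a single oscillator under weak parametric noise is classical; see Arnold et al.\ \cite{apw}. The idea that exchange among many randomly growing quantities makes their sum grow at the mean rate appears in the wealth model of Bouchaud \& M\'ezard \cite{bm}, which suggested the construction for Proposition~\ref{disp}.

\section{Examples}\label{sec:ex}

\paragraph{A slight preference for the next coil.}
Let $n\ge3$ and $0<\alpha\le1$. With probability $\alpha$ move from block $i$ to block $i+1$ modulo $n$, and otherwise draw uniformly. The stationary distribution is uniform and $P$ is not symmetric, so $P$ is not balanced. The chain is unsafe for every $\alpha>0$, including the cyclic order $\alpha=1$. In the counterexample each $A_i$ is one complex row. Any such row is an MRI encoding operator of the kind used in \cite{gde}, for a suitable coil sensitivity, when only the zero frequency is sampled.

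\paragraph{Reusing the current coil.}
Let $P=\alpha I+(1-\alpha)\one p^T$ with $\alpha<1$ and all entries nonnegative. Then $P_0=\alpha(I-\one p^T)$. On zero-sum vectors $K_m$ acts as the diagonal matrix $\alpha^m((1-\alpha)^{-1}I+Q)Q$, so the chain is balanced. Also
\[
\Gamma_i=(1-p_i)\frac{1+\alpha}{1-\alpha}.
\]
For uniform $p$ the chain is safe if $\alpha<\frac{n+1}{3n-1}$ and unsafe if $\alpha>\frac{n+1}{3n-1}$. In particular, the rule that never repeats a block immediately, $\alpha=-1/(n-1)$, is safe.

\paragraph{A walk around a ring of coils.}
Let $n\ge3$ and move to either neighbor on a ring with probability $\frac12$. The chain is symmetric, and all diagonal entries of $Z$ are equal, with
\[
nZ_{ii}=1+\sum_{l=1}^{n-1}\frac1{1-\cos(2\pi l/n)}=1+\frac{n^2-1}6 .
\]
Hence $\Gamma=(n-1)(n-2)/(3n)$. This increases with $n$, and it equals $7/4$ for $n=8$ and $56/27$ for $n=9$. The walk is safe exactly when $n\le8$.

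\section{Conclusions}

On quadratic problems, the almost sure convergence of SPDHG extends to balanced irreducible chains with dispersion below two, after tightening the step size condition by a factor that depends only on the chain. For unbalanced chains, and for chains with dispersion above two, no such factor exists, even for regularized least squares. We have not settled balanced chains with $\Gamma=2$ or the best value of $\kappa$, and our convergence result makes no claim about non-quadratic functionals such as total variation.

\end{document}
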